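# Distance to the Training Set Governs Subgroup Generalization under Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural networks (GNNs) tend to be less accurate on nodes far from the training set. Existing theory explains this through upper bounds for particular models, which cannot tell whether a better learner would remove the disparity. We prove a converse that holds for all learners. Let binary labels follow any attractive (log-supermodular) distribution, and let the distance between two nodes be the probability that their labels differ. Suppose a learner queries $n$ labels, possibly adaptively, and errs at node $v$ with probability $e_v$. Then one fixed set of $O((n/\epsilon)\log^2(n/\epsilon))$ nodes lies within distance $5\max\{e_v,\epsilon\}$ of every node $v$. This size is independent of the graph and optimal up to the logarithmic factor. For fixed $\epsilon$, a set of $n\,\mathrm{polylog}(n)$ nodes attains distance $2e_v+\epsilon$, where the factor 2 is sharp, and a vote among $O(1/\epsilon^2)$ nearby training nodes has error at most $e_v+\epsilon$. These guarantees hold at every node, and so on all subgroups at once. They form a finite-sample Cover–Hart theorem with no smoothness or dimension assumption.

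## 1 Introduction

In semi-supervised node classification, a learner sees a graph, the node features and a few labels, and predicts the remaining labels. GNNs are the standard tool for this task. Their accuracy can differ widely between groups of nodes, which is a fairness concern when the nodes represent people.

Ma, Deng and Mei [1] traced this disparity to the distance between a subgroup and the training set. They proved a generalization bound that grows with this distance and observed the same trend in experiments. They also noted that comparing upper bounds does not prove a disparity. Two questions remain. Is distance an obstacle for every learner, or only for some models? And how should training nodes be chosen so that no subgroup is left behind?

For general label distributions, distance is no obstacle. If the labels are the parities of $n$ hidden bits, then $n$ labels determine $2^n-1$ pairwise independent labels. We show that homophily excludes all such behavior. We model homophily by the lattice condition of Fortuin, Kasteleyn and Ginibre, which allows arbitrary graphs, feature effects, hidden variables and interaction strengths. Under this condition, the nodes that any learner predicts well must cluster around roughly $n$ centers.

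It follows that simple distance-based rules compete, node by node, with every learner that has a moderately smaller budget. This includes GNNs of any architecture and optimal active learners with unlimited computation.

The contributions are:

1. An information inequality for attractive distributions, proved by applying Razborov's bound on submodular complexity measures to coupled posteriors (Theorem 1).
2. A node-by-node converse to distance-based generalization bounds, with a nearly optimal training set size (Theorem 2).
3. The sharp constants: factor 2 for one neighbor and factor 1 for a vote of neighbors (Theorem 3).
4. A lower bound on subgroup error for all learners, and a guarantee for fair training node selection (Corollaries 1 and 2).

## 2 Related Work

### 2.1 Generalization of Graph Neural Networks

The subgroup analysis of [1] was extended to differences in local homophily by Mao et al. [2]. Park et al. [3] bound the transductive generalization gap by optimal transport distances. These results show that closeness to the training set suffices for generalization. Baranwal et al. [4] identify locally Bayes-optimal message passing in a specific random graph model. We study the necessity of closeness, on every graph and for every learner.

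### 2.2 Nearest Neighbors and Label Selection on Graphs

Cover and Hart [5] showed that the nearest neighbor rule has at most twice the Bayes error as the sample size tends to infinity. Stone [6] showed that voting removes the factor 2. Finite-sample rates depend on the regularity of the distribution [7]. Our benchmark is an arbitrary learner with a finite budget, and the comparison is uniform over attractive distributions.

Label selection on graphs has been studied through the total number of mistakes on labelings with a small cut [8, 9, 10]. Our guarantees concern each node separately. The selection rules we analyze are the classical $k$-center heuristics [11, 12], which are also used in active learning [13]. We know of no published node-by-node comparison of these rules with the optimal adaptive learner, even for ferromagnetic Ising models on general graphs.

### 2.3 Correlation Inequalities and Submodular Complexity Measures

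Attractive distributions, also called FKG or MTP$_2$ distributions, are classical [14, 15]. Our proofs borrow four ideas:

- The entropy computation under a coordinatewise monotone coupling follows the transport proof of the four functions theorem by Gozlan, Roberto, Samson and Tetali [16].
- Lemma 2 is Razborov's theorem [17] that submodular complexity measures are at most linear in the number of variables (see also [18]). It was discovered as a barrier to formula lower bounds.
- We remove negations by working on slices of the cube, an idea of Berkowitz [19].
- Theorem 3 uses the pinning argument of Montanari [20] and of Raghavendra and Tan [21].

## 3 Preliminaries

### 3.1 The Problem Formulation and Notations

**Semi-supervised node classification.** The graph $G=(V,E)$, with $|V|=N$, and the features $X$ are fixed. The label vector $y\in\{0,1\}^V$ has a distribution $\nu$, which may depend on $G$ and $X$ in any way.

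A *learner with budget* $n\ge1$ knows $\nu$, queries at most $n$ labels adaptively, and outputs $\hat y\in\{0,1\}^V$. It may be randomized. Its error at node $v$ is
$$e_v:=\Pr(\hat y_v\ne y_v).$$
Given the learner's private randomness, $\hat y$ is a function of $n$ bits. Hence
$$I(\hat y;y)\le n. \tag{1}$$
This is the only property of the learner that we use. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Subgroups.** A subgroup is any nonempty $A\subseteq V$. Its error is $e(A):=|A|^{-1}\sum_{v\in A}e_v$.

**Distance to a training set.** Define
$$d(u,v):=\Pr(y_u\ne y_v),\qquad d(v,S):=\min_{u\in S}d(u,v),$$
with $d(v,\emptyset)=\infty$. The function $d$ satisfies the triangle inequality. The quantity $d(v,S)$ is exactly the error of copying the label of the nearest node of $S$.

### 3.2 Attractive Label Distributions

**Assumption 1 (Attractiveness).** For all $z,z'\in\{0,1\}^V$,
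$$\nu(z\wedge z')\,\nu(z\vee z')\ge\nu(z)\,\nu(z'),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

This property is preserved by taking products of functions and by marginalizing, for both discrete and real coordinates [15]. In particular, it passes to every subset of nodes. It holds in the following models.

**Conditional random fields.** Let $\nu(y)\propto\exp\big(\sum_v f_v(X,G)y_v+\sum_{uv}J_{uv}\mathbf 1[y_u=y_v]\big)$ with $J_{uv}\ge0$. The scores $f_v$ are arbitrary, and may be the outputs of any GNN.

**Gaussian fields [22].** Let $\varphi$ be a centered Gaussian vector with covariance $(L_G+\tau I)^{-1}$, where $L_G$ is the graph Laplacian and $\tau>0$. Let $y_v=\mathbf 1[\varphi_v\ge0]$. Then $\pi\,d(u,v)$ is the angle between rows $u$ and $v$ of $(L_G+\tau I)^{-1/2}$. Here $d$ is a distance between aggregated one-hot features.

**Smooth label probabilities.** In [1], the labels are independent given probabilities $\eta_v$ that are Lipschitz in aggregated features $g_v$. Take distinct $g_v$, and draw $\eta\in[0,1]^V$ uniformly subject to $|\eta_u-\eta_v|\le c\|g_u-g_v\|$. The constraint set is closed under $\wedge$ and $\vee$, and each factor $\eta_v^{y_v}(1-\eta_v)^{1-y_v}$ is log-supermodular. So $y$ is attractive, for any aggregation and any feature dimension.

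## 4 The Distance Bounds and Their Implications for Fairness

We first state a general inequality for attractive distributions. We then derive the distance bounds and discuss their consequences. Proofs are in Appendix A.

### 4.1 A General Theorem for Attractive Distributions

Let $y$ be attractive on an ordered node set $T=\{1,\dots,m\}$. Let $W$ be a finite-valued random variable, and let $\gamma_w$ be the law of $y$ given $W=w$.

**Definition 1 (Coupled Posteriors and Signatures).** Let $U_1,\dots,U_m$ be independent and uniform on $(0,1]$. For every value $w$, define recursively
$$p^w_v:=\gamma_w\big(y_v=1\mid y_{<v}=Y^w_{<v}\big),\qquad Y^w_v:=\mathbf 1[U_v\le p^w_v].$$
Thus $Y^w$ has law $\gamma_w$, and all $w$ share the same $U$. Let $W_1,\dots,W_k$ be independent copies of $W$, independent of $U$. The *signature* of node $v$ is
$$s_v:=(Y_v^{W_1},\dots,Y_v^{W_k})\in\{0,1\}^k.$$

A *decoder* is a map $\phi:\{0,1\}^k\to T\cup\{\bot\}$. It may depend on $W_1,\dots,W_k$ and on independent randomness, but not on $U$. Write $|s|$ for the number of ones in $s$.

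**Theorem 1 (Signatures Identify Few Nodes).** Suppose $I(W;y)\le n$ with $n\ge1$. For every integer $K\ge1$ there is $k\in\{K+1,\dots,2K\}$ such that every decoder satisfies
$$\mathbb E\sum_{v\in T}\sum_{j=0}^{k}q_{v,j}^2\le 26Kn,\qquad q_{v,j}:=\Pr\big(\phi(s_v)=v,\ |s_v|=j\mid W_1,\dots,W_k\big).$$

A signature has $k$ bits, so it could in principle identify $2^k$ nodes. Theorem 1 limits the number to $O(k^2n)$. The reason is that a successful decoder could write an arbitrary message on the nodes, by applying a Boolean function to their signatures. Under Assumption 1, every Boolean function has a total relative entropy cost of $O(kn)$, which limits the length of the message.

### 4.2 Distance Bounds for Arbitrary Learners

Fix $\epsilon\in(0,1/2]$ and target errors $r_v\ge\epsilon$. The *greedy selection* visits the nodes in nondecreasing order of $r_v$, and adds $v$ to $S$ whenever $d(v,S)>5r_v$. It uses no labels, and it ends with
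$$d(v,S)\le5r_v\quad\text{for every }v\in V.$$
The question is how many nodes it selects.

**Theorem 2 (Accurate Nodes Cluster).** Under Assumption 1, suppose some $\hat y$ satisfying (1) has $e_v\le r_v$ for all $v$. Then the greedy selection satisfies
$$|S|\le M(n,\epsilon):=C\,\frac n\epsilon\,\ln^2\frac n\epsilon .$$

Taking $r_v=\max\{e_v,\epsilon\}$, the nearest neighbor rule on one fixed set has error at most $5\max\{e_v,\epsilon\}$ at every node. A larger set gives the best possible constants.

**Theorem 3 (Finite-Sample Cover–Hart Theorem).** Under Assumption 1, let $\hat y$ satisfy (1) and let $\epsilon\in(0,1/2]$. There is a set $S\subseteq V$ with
$$|S|\le n\left(\frac{\ln(3n)}{\epsilon}\right)^{C/\epsilon^2}$$
such that every node $v$ has a nonempty set $S_v\subseteq S$ of at most $4/\epsilon^2$ nodes and a quota $\tau_v$ satisfying:

1. $d(u,v)\le2e_v+\epsilon$ for every $u\in S_v$;
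2. the vote $\mathbf 1\big[\sum_{u\in S_v}y_u\ge\tau_v\big]$ differs from $y_v$ with probability at most $e_v+\epsilon$.

The sets and quotas are fixed before any label is seen. The learner may combine all $n$ labels to predict each node. Even so, a bounded number of nearby training nodes does as well up to $\epsilon$.

### 4.3 Implications for Fairness

**Error that no learner can avoid.** The experiments of [1] group nodes by their distance to a random training set. That kind of statistic gives a lower bound for all learners.

**Corollary 1.** Let $R$ consist of $t$ independent uniform draws from $V$. Under Assumption 1, every learner with budget $n$ and every subgroup $A$ satisfy
$$e(A)\ \ge\ \frac1{10}\,\mathbb E_R\Big[\frac1{|A|}\sum_{v\in A}d(v,R)\Big]-\epsilon-\frac{M(n,\epsilon)\,N}{10\,t\,|A|}.$$

So if a subgroup remains far from a somewhat larger random training set, no change of architecture or training procedure can make it accurate with $n$ labels.

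**Training node selection.** Suppose the goal is to protect the worst-off member of a subgroup $A$. Farthest-first selection repeatedly adds the node of $A$ that is farthest from the current set.

**Corollary 2.** Under Assumption 1, suppose some learner with budget $n$ has error at most $\epsilon$ at every node of $A$. Then farthest-first selection reaches $\max_{v\in A}d(v,S)\le5\epsilon$ within $M(n,\epsilon)$ steps.

Conversely, any $S$ with $\max_{v\in A}d(v,S)\le\epsilon$ yields such a learner with budget $|S|$. The label cost of serving a whole subgroup is therefore its covering number, up to a constant in the radius and a factor $\tilde O(1/\epsilon)$ in the size.

## 5 Examples

Three examples show which features of the theorems are necessary.

**Attractiveness is needed.** Let $V=\mathbb F_2^n\setminus\{0\}$ and $y_v=\langle v,\xi\rangle$, with $\xi$ uniform. Querying a basis gives zero error. All pairwise distances equal $1/2$, so for $\epsilon<1/10$ a set within $5\epsilon$ of every node has $2^n-1$ elements.

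**The size $n/\epsilon$ is needed.** Take $L$ ordered blocks of $b$ nodes each. Let $\nu$ be uniform on the labelings in which a 1 in any block forces all earlier blocks to be entirely 1. This family is closed under $\wedge$ and $\vee$, so $\nu$ is attractive. It has at most $2^bL$ members, and any two nodes disagree in at least $2^{b-1}$ of them. Hence all distances are at least $1/(2L)$.

Binary search finds the last block whose first node has label 1, if there is one. Only that block and the next remain undetermined. So $n=2b+\lceil\log_2(L+1)\rceil$ queries give zero error. Now take $\epsilon\le1/11$, $L=\lfloor1/(11\epsilon)\rfloor$ and $b\ge\log_2(L+1)$. A set within $5\epsilon$ of every node must contain all $bL=\Omega(n/\epsilon)$ nodes.

**The factor 2 is needed.** Let the labels be independent noisy copies of one hidden fair bit, each flipped with probability $p<1/2$. This distribution is attractive. The majority of $n$ labels has error tending to $p$ as $n$ grows. For large $N$ some node lies outside $S$, and its distance to $S$ is $2p(1-p)$. The ratio tends to 2 as $p\to0$.

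## 6 Conclusion

For attractive labels, pairwise distances govern what can be learned at each node. Every learner is matched, on all subgroups at once, by local votes on a fixed training set of nearly the same size. Distance to the training set is thus a property of the learning problem itself, and covering the nodes is a principled way to select training data fairly.

## References

[1] J. Ma, J. Deng, Q. Mei. Subgroup generalization and fairness of graph neural networks. NeurIPS, 2021.

[2] H. Mao et al. Demystifying structural disparity in graph neural networks: Can one size fit all? NeurIPS, 2023.

[3] M. Park et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257.

[4] A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.

[5] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inf. Theory, 1967.

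[6] C. Stone. Consistent nonparametric regression. Ann. Statist., 1977.

[7] K. Chaudhuri, S. Dasgupta. Rates of convergence for nearest neighbor classification. NeurIPS, 2014.

[8] A. Guillory, J. Bilmes. Label selection on graphs. NeurIPS, 2009.

[9] N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Active learning on trees and graphs. COLT, 2010.

[10] J. John, S. Meierhans, M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623.

[11] T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.

[12] J. Plesník. A heuristic for the p-center problem in graphs. Discrete Appl. Math., 1987.

[13] O. Sener, S. Savarese. Active learning for convolutional neural networks: A core-set approach. ICLR, 2018.

[14] C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. Comm. Math. Phys., 1971.

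[15] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. J. Multivariate Anal., 1980.

[16] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. arXiv:1905.04038.

[17] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.

[18] A. Potechin. A note on amortized branching program complexity. arXiv:1611.06632.

[19] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[20] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[21] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[22] X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. ICML, 2003.

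[23] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[24] O. Häggström. Positive correlations in the fuzzy Potts model. Ann. Appl. Probab., 1999.

## A Proofs

### A.1 Proof of Theorem 1

We first prove three lemmas. Fix $k\ge1$ and values $w_1,\dots,w_k$ of $W_1,\dots,W_k$, so that only $U$ is random.

Let $\mathcal L$ be the set of nonconstant monotone functions $g:\{0,1\}^k\to\{0,1\}$. These are exactly the functions built from the coordinates $\pi_i(s)=s(i)$ using $\wedge$ and $\vee$. For $g\in\mathcal L$, put $Y^g:=(g(s_v))_{v\in T}$. Induction on the construction of $g$ gives
$$Y^g_v=\mathbf 1[U_v\le p_v^g],\qquad p_v^{g\wedge g'}=\min\{p_v^g,p_v^{g'}\},\qquad p_v^{g\vee g'}=\max\{p_v^g,p_v^{g'}\},\tag{2}$$
where $p_v^g=\Pr(Y_v^g=1\mid U_{<v})$.

The support of $\nu$ is closed under $\wedge$ and $\vee$, so it contains $Y^g$ almost surely. With $H_2$ the binary entropy function, define the finite *cost*
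$$c(g):=\mathbb E\big[-\ln\nu(Y^g)\big]-\sum_{v\in T}\mathbb E\,H_2(p_v^g).$$

**Lemma 1 (Properties of the Cost).**

1. $c(g)\ge D_{\rm KL}(\mathrm{Law}(Y^g)\,\|\,\nu)\ge0$, and $c(\pi_i)=D_{\rm KL}(\gamma_{w_i}\|\nu)$.
2. $c(g\wedge g')+c(g\vee g')\le c(g)+c(g')$.
3. For $g_1,\dots,g_r\in\mathcal L$, we have $\sum_{t=1}^r c\big(\mathbf 1[\sum_ig_i\ge t]\big)\le\sum_{i=1}^r c(g_i)$.

*Proof.* Since $Y^g_{<v}$ is a function of $U_{<v}$,
$$H(Y^g)=\sum_vH(Y^g_v\mid Y^g_{<v})\ge\sum_vH(Y^g_v\mid U_{<v})=\sum_v\mathbb E\,H_2(p_v^g).$$
Equality holds for $g=\pi_i$, because $p_v^{w_i}$ is a function of $Y^{w_i}_{<v}$. The relative entropy equals $\mathbb E[-\ln\nu(Y^g)]-H(Y^g)$, so part 1 follows.

For part 2, the first term of $c$ is submodular by Assumption 1. By (2), the entropy terms on the two sides are equal.

For part 3, repeatedly replace two incomparable functions in the list by their meet and join. This preserves $\sum_ig_i$ and does not increase the total cost. It strictly increases $\sum_i|g_i^{-1}(1)|^2$, so the process ends. The final list is a chain, and so consists of the level sets of $\sum_ig_i$. ∎

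The next lemma is Razborov's theorem [17] in the form we need. We include the proof.

**Lemma 2 (Razborov).** Let $\kappa$ be a submodular function on the subsets of a finite set $\Omega$, with $\kappa(\emptyset)=0$ and $\kappa(B)=\kappa(B^c)$. Suppose every two points of $\Omega$ are separated by one of $A_1,\dots,A_k$. Then for every $B\subseteq\Omega$,
$$0\le\kappa(B)\le2\sum_i\kappa(A_i).$$

*Proof.* Submodularity for $B$ and $B^c$ gives $\kappa\ge0$. Hence $\kappa$ is subadditive on unions.

Let $R_i$ be a uniformly random union of cells of the partition generated by $A_1,\dots,A_i$. Then $\kappa(R_0)=0$. If $R$ and $R'$ are independent copies of $R_{i-1}$, then $(R\cap A_i)\cup(R'\setminus A_i)$ has the law of $R_i$. The complement of $R'\setminus A_i$ has the law of $R\cup A_i$. Therefore
$$\mathbb E\kappa(R_i)\le\mathbb E\big[\kappa(R\cap A_i)+\kappa(R\cup A_i)\big]\le\mathbb E\kappa(R_{i-1})+\kappa(A_i).$$
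So a uniformly random subset $R\subseteq\Omega$ has $\mathbb E\kappa(R)\le\sum_i\kappa(A_i)$.

The set $R'':=(R\triangle B)^c$ is also uniform, and $B=(R\cap R'')\cup(R\cup R'')^c$. Hence
$$\kappa(B)\le\kappa(R\cap R'')+\kappa(R\cup R'')\le\kappa(R)+\kappa(R'').$$
Taking expectations completes the proof. ∎

Let $\theta_t(s):=\mathbf 1[|s|\ge t]$ and $\Lambda:=\sum_{t=1}^kc(\theta_t)$. For $k\ge2$, let
$$\Lambda^{(i)}:=\sum_{t=1}^{k-1}c\big(\mathbf 1[|s|-s(i)\ge t]\big).$$
This is the quantity $\Lambda$ for the list $w_1,\dots,w_k$ with $w_i$ deleted.

**Lemma 3 (Every Boolean Function Is Cheap).** Let $k\ge2$ and let $f:\{0,1\}^k\to\{0,1\}$ be arbitrary. For $1\le j\le k-1$, define $f_j\in\mathcal L$ by
$$f_j(s):=\mathbf 1[|s|>j]+\mathbf 1[|s|=j]\,f(s).$$
Then
$$\sum_{j=1}^{k-1}c(f_j)\le D:=2\Lambda+2\sum_{i=1}^k\big(c(\pi_i)+\Lambda^{(i)}-\Lambda\big).$$

*Proof.* Let $\Omega_j:=\{s:|s|=j\}$. For $B\subseteq\Omega_j$, let $c_j(B)$ be the cost of the indicator of $\{|s|>j\}\cup B$. This indicator lies in $\mathcal L$, and $c_j$ is submodular by Lemma 1. Also $c_j(\emptyset)=c(\theta_{j+1})$ and $c_j(\Omega_j)=c(\theta_j)$. Thus
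$$\kappa_j(B):=c_j(B)+c_j(\Omega_j\setminus B)-c(\theta_j)-c(\theta_{j+1})$$
satisfies the hypotheses of Lemma 2, with the sets $A_{ij}:=\{s\in\Omega_j:s(i)=1\}$. Since costs are nonnegative,
$$c(f_j)\le c(\theta_j)+c(\theta_{j+1})+2\sum_{i=1}^k\kappa_j(A_{ij}).\tag{3}$$

Fix $i$. We sum the terms of $\kappa_j(A_{ij})$ over $1\le j\le k-1$.

First, $c_j(A_{ij})$ is the cost of $\mathbf 1[|s|+s(i)\ge j+1]$. Levels $1$ and $k+1$ of $|s|+s(i)$ are $\theta_1$ and $\theta_k$. Part 3 of Lemma 1, applied to $\theta_1,\dots,\theta_k,\pi_i$, gives
$$\sum_jc_j(A_{ij})\le\Lambda+c(\pi_i)-c(\theta_1)-c(\theta_k).$$

Second, $c_j(\Omega_j\setminus A_{ij})$ is the cost of $\mathbf 1[|s|-s(i)\ge j]$. These terms sum to $\Lambda^{(i)}$.

Third, $\sum_j\big(c(\theta_j)+c(\theta_{j+1})\big)=2\Lambda-c(\theta_1)-c(\theta_k)$.

Together these give $\sum_j\kappa_j(A_{ij})\le c(\pi_i)+\Lambda^{(i)}-\Lambda$. Summing (3) over $j$ proves the lemma. ∎

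*Proof of Theorem 1.* There are two steps.

**Choosing $k$.** Let $\lambda_k$ be the expectation of $\Lambda$ over $W_1,\dots,W_k$. By Lemma 1, $\mathbb E\,c(\pi_i)=I(W;y)\le n$ and $0\le\lambda_k\le kn$. Also $\mathbb E\Lambda^{(i)}=\lambda_{k-1}$. Since
$$\sum_{k=K+1}^{2K}(\lambda_{k-1}-\lambda_k)=\lambda_K-\lambda_{2K}\le Kn,$$
some $k$ in this range has $\lambda_{k-1}-\lambda_k\le n$. For this $k$,
$$\mathbb ED\le2kn+4kn\le12Kn.\tag{4}$$

**Writing a message.** By Jensen's inequality it suffices to treat decoders without extra randomness. Condition on $W_1,\dots,W_k$. Let $Z=(Z_v)_{v\in T\cup\{\bot\}}$ be independent fair bits, independent of $U$. Put $f(s):=Z_{\phi(s)}$, and put $O^j:=Y^{f_j}$ for $1\le j\le k-1$. By Lemma 1,
$$I(Z;O^j)\le\mathbb E_Z\,D_{\rm KL}\big(\mathrm{Law}(O^j\mid Z)\,\|\,\nu\big)\le\mathbb E_Z\,c(f_j).$$

If $\phi(s_v)=v$ and $|s_v|=j$, then $O^j_v=Z_v$. For every other value of $U$, the bit $O^j_v$ is a constant or a different coordinate of $Z$. Hence $\Pr(O_v^j=Z_v)=(1+q_{v,j})/2$, and Pinsker's inequality gives $I(Z_v;O_v^j)\ge q_{v,j}^2/2$. The bits $Z_v$ are independent, so
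$$I(Z;O^j)\ge\sum_{v\in T}I(Z_v;O^j_v)\ge\frac12\sum_{v\in T}q_{v,j}^2.$$

Lemma 3 now yields $\sum_v\sum_{j=1}^{k-1}q_{v,j}^2\le2D$. Each of the two constant strings is decoded to at most one node, so the terms with $j\in\{0,k\}$ contribute at most 2. By (4), the expected total is at most $24Kn+2\le26Kn$. ∎

### A.2 Proof of Theorem 2

**Lemma 4 (Packing Bound).** Let $T$ be a set of $m\ge2$ nodes with $e_v\le r_v$ and $r_v\in[\rho,2\rho]$ for all $v\in T$, where $\rho>0$. If $d(u,v)>5\max\{r_u,r_v\}$ for all distinct $u,v\in T$, then $m\le C(n/\rho)\ln^2m$.

*Proof.* Note that $\rho<1/5$. Apply Theorem 1 to $y_T$, with $W=\hat y$ and $K=\lceil120\ln m/\rho\rceil$. Let $\hat s_v\in\{0,1\}^k$ list the predictions that $W_1,\dots,W_k$ make at $v$.

For distinct $u,v$, put $r=\max\{r_u,r_v\}$. Then
$$\Pr(\hat y_u\ne\hat y_v)\ge d(u,v)-e_u-e_v>3r.$$
By the Chernoff bound with relative deviation $1/6$, the Hamming distance between $\hat s_u$ and $\hat s_v$ is at most $2.5rk$ with probability at most $e^{-rk/24}\le m^{-5}$.

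Let $B_v$ be the Hamming ball of radius $1.25r_vk$ around $\hat s_v$. By a union bound, these balls are pairwise disjoint with probability at least $9/10$. Let the decoder output $v$ if its input lies in $B_v$ and in no other ball, and $\bot$ otherwise.

Each pair $(W_i,Y^{W_i})$ has the law of $(\hat y,y_T)$. So the expected Hamming distance between $s_v$ and $\hat s_v$ is $ke_v\le kr_v$. Markov's inequality gives $\Pr(s_v\in B_v)\ge1/5$. Hence $q_v:=\sum_jq_{v,j}$ satisfies $\mathbb Eq_v\ge1/10$.

The weight $|s|$ takes at most $2.5r_vk+1\le10\rho K+1$ values on $B_v$. By Cauchy–Schwarz, $\sum_jq_{v,j}^2\ge q_v^2/(10\rho K+1)$. Theorem 1 gives
$$\frac{m}{100(10\rho K+1)}\le26Kn.$$
Substituting the value of $K$ proves the lemma. ∎

*Proof of Theorem 2.* If $u$ is selected before $v$, then $d(u,v)>5r_v=5\max\{r_u,r_v\}$. In particular, every selected node after the first has $r_v<1/5$.

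For each $\rho=2^i\epsilon<1/5$ with $i\ge0$, let $m_\rho$ be the number of selected nodes with $r_v\in[\rho,2\rho)$. By Lemma 4, either $m_\rho\le1$ or $m_\rho\le C(n/\rho)\ln^2m_\rho$. In both cases $m_\rho\le C(n/\rho)\ln^2(n/\rho)$. Summing over $i$ gives the bound. ∎

### A.3 Proof of Theorem 3

Put $\ell:=\lceil4/\epsilon^2\rceil$, so that $\ell\ge16$. Say that a set of nodes *shares a predictor* if there is one random bit $h$, jointly distributed with $y$, such that $\Pr(h\ne y_v)\le e_v+\epsilon/2$ for every $v$ in the set.

**Lemma 5 (Shared Predictors).** If a set of $m$ nodes contains no $\ell$ nodes that share a predictor, then
$$m\le n\big(\ln(3n)/\epsilon\big)^{C/\epsilon^2}.$$

*Proof.* Set
$$a:=\frac\epsilon{12},\qquad J:=\Big\lceil\frac1{2a^2}\Big\rceil,\qquad K:=\Big\lceil\frac{\ln(4m)}{2a^2}\Big\rceil,\qquad\Gamma:=1+\Big\lceil\Big(\frac{26K\ell}a\Big)^2\Big\rceil.$$
We claim that $m\le n\Gamma^J$. Suppose not.

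**Step 1: a scale at which further labels add little.** Order the $m$ nodes uniformly at random as $v_1,\dots,v_m$. For $0\le j<m$, let
$$b_j:=\mathbb E\,\mathrm{Var}\big(y_{v_m}\mid\hat y,y_{v_1},\dots,y_{v_j}\big),$$
where the variance is computed for a fixed order and the expectation also averages over the order. The sequence $b_j$ is nonincreasing and lies in $[0,1/4]$. So for some $n'=n\Gamma^i$ with $0\le i<J$,
$$b_{n'}-b_{\Gamma n'}\le\frac1{4J}\le\frac{a^2}2.$$

Put $W:=(\hat y,y_{v_1},\dots,y_{v_{n'}})$, and let $T$ be the ordered set $(v_{n'+1},\dots,v_{\Gamma n'})$. Let $x_v(w):=\Pr(y_v=1\mid W=w)$, and form the coupling of Definition 1 on $T$. In expressions involving the coupling, $W$ is drawn independently of $U$.

For $v=v_t\in T$, orthogonality of conditional expectations and exchangeability of the order give
$$\mathbb E\big(p_v^W-x_v(W)\big)^2=b_{n'}-b_{t-1}\le a^2/2.$$
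We may therefore fix an order for which
$$\frac1{|T|}\sum_{v\in T}\mathbb E_U\mathbb E_W\big(p_v^W-x_v(W)\big)^2\le\frac{a^2}2.\tag{5}$$
Note that $|T|=(\Gamma-1)n'$ and $I(W;y_T)\le n+n'\le2n'$.

**Step 2: the coupling produces good predictors.** Let $h_u(w):=\mathbf 1[x_u(w)\ge1/2]$. For a binary function $h$ of $w$, define
$$\Delta_u(h):=\mathbb E\Big[|2x_u(W)-1|\,\mathbf 1[h(W)\ne h_u(W)]\Big].$$
This is the excess error of $h$ over the Bayes rule $h_u$. Since $W$ contains $\hat y$,
$$\Pr(h(W)\ne y_u)\le e_u+\Delta_u(h).\tag{6}$$

Draw $v$ uniformly from $T$. Call $(v,U)$ *good* if
$$\mathbb E_W|p_v^W-x_v(W)|\le a\qquad\text{and}\qquad|U_v-1/2|\le a.$$
By (5) and Markov's inequality, the first condition holds with probability at least $1/2$. It depends only on $v$ and $U_{<v}$. So $(v,U)$ is good with probability at least $a$.

For fixed $(v,U)$, consider the function $\psi(w):=Y^w_v=\mathbf 1[U_v\le p_v^w]$. Whenever $\psi(w)\ne h_v(w)$,
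$$|x_v(w)-1/2|\le|p_v^w-x_v(w)|+|U_v-1/2|.$$
Hence $\Delta_v(\psi)\le4a$ for every good pair.

**Step 3: decoding.** Take $k$ from Theorem 1, with information bound $2n'$. For $s\in\{0,1\}^k$, define
$$\hat\Delta_u(s):=\frac1k\sum_{i=1}^k|2x_u(W_i)-1|\,\mathbf 1[s(i)\ne h_u(W_i)].$$
The decoder outputs a uniform element of the list $\{u\in T:\hat\Delta_u(s)\le5a\}$, or $\bot$ if the list is empty.

Fix a good pair $(v,U)$. Then $s_v=(\psi(W_1),\dots,\psi(W_k))$. By Hoeffding's inequality, with probability at least $1-2me^{-2ka^2}\ge1/2$,
$$|\hat\Delta_u(s_v)-\Delta_u(\psi)|\le a\quad\text{for all }u\in T.$$
On this event the list contains $v$, and every $u$ in it has $\Delta_u(\psi)\le6a=\epsilon/2$. By (6), the nodes in the list share a predictor, so there are fewer than $\ell$ of them. Therefore
$$\frac1{|T|}\,\mathbb E\sum_{v,j}q_{v,j}\ge\frac a{2\ell}.$$

On the other hand, Cauchy–Schwarz and Theorem 1 bound the left side by
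$$\sqrt{\frac{(2K+1)\cdot26K\cdot2n'}{(\Gamma-1)n'}}\le\frac{\sqrt{156}\,K}{\sqrt{\Gamma-1}}<\frac a{2\ell}.$$
This contradiction proves the claim.

**Step 4: solving for $m$.** The claim gives $m\le n\big(C\ln(4m)/\epsilon\big)^{C/\epsilon^2}$. Taking logarithms and using $\ln x\le\sqrt x$ yields $\ln(4m)\le2\ln(4n)+C/\epsilon^4$. Substituting this back, and using $\ln(3n)/\epsilon\ge2$, proves the lemma. ∎

We also use a standard fact about exponential weights with the two constant experts [23, Theorem 2.2]. On any sequence of $\ell$ bits, its expected number of mistakes exceeds that of the better constant by at most $\sqrt{(\ell/2)\ln2}$. At each step, its probability of predicting 1 is a nondecreasing function of the number of earlier ones. Its prediction is thus a vote of the earlier bits with a random quota, drawn independently of the bits.

*Proof of Theorem 3.* Visit the nodes in nondecreasing order of $e_v$. If the current set $S$ contains a subset $S_v$ that meets the theorem's requirements for some quota, move on. Otherwise add $v$ to $S$, and take $S_v=\{v\}$ and $\tau_v=1$. By Lemma 5, it remains to show that no $\ell$ selected nodes share a predictor.

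Suppose $u_1,\dots,u_\ell$, listed in order of selection, share a predictor $h$. For $i<t$,
$$d(u_i,u_t)\le e_{u_i}+e_{u_t}+\epsilon\le2e_{u_t}+\epsilon.\tag{7}$$

Run exponential weights on $y_{u_1},\dots,y_{u_\ell}$, and call its predictions $\tilde y_1,\dots,\tilde y_\ell$. In every outcome, $h$ equals one of the two constants. Taking expectations and dropping the first step at a cost of at most 1,
$$\sum_{t=2}^\ell\Big(\Pr(\tilde y_t\ne y_{u_t})-\Pr(h\ne y_{u_t})\Big)\le1+\sqrt{(\ell/2)\ln2}\le\frac{\ell-1}{\sqrt\ell}\le(\ell-1)\frac\epsilon2.$$
The middle inequality uses $\ell\ge16$.

So some $t\ge2$ has $\Pr(\tilde y_t\ne y_{u_t})\le e_{u_t}+\epsilon$. Some fixed quota does at least as well as the random one. Together with (7), this shows that $\{u_1,\dots,u_{t-1}\}$ meets the requirements for $u_t$, as it has at most $\ell-1\le4/\epsilon^2$ elements. Then $u_t$ would not have been selected, a contradiction. ∎

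### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Apply Theorem 2 with $r_v=\max\{e_v,\epsilon\}$. Assign each node $v$ to a selected node within distance $5r_v$. This divides $V$ into at most $M=M(n,\epsilon)$ cells. Order each cell by nondecreasing $r_v$, breaking ties in a fixed way.

Call $v$ *covered* if $R$ contains a node $u$ of its cell that is no later than $v$. In that case $d(v,R)\le5r_v+5r_u\le10(e_v+\epsilon)$.

Among $t+1$ uniform draws, at most $M$ are strictly earlier than all other draws in their cell. By exchangeability, a uniform node is uncovered with probability at most $M/(t+1)$. Since $d\le1$,
$$\mathbb E_R\sum_{v\in A}d(v,R)\le10\sum_{v\in A}(e_v+\epsilon)+\frac{MN}{t+1}.$$
Dividing by $10|A|$ gives the result. ∎

*Proof of Corollary 2.* If the radius still exceeds $5\epsilon$ after $\lfloor M\rfloor$ steps, then the first $\lfloor M\rfloor+1$ choices have pairwise distances above $5\epsilon$. Apply Theorem 2 to these nodes alone, with $r_v=\epsilon$. The greedy selection keeps all of them, contradicting its bound. ∎

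## B Discussions

### B.1 More Than Two Classes

Theorem 2 extends to the ferromagnetic Potts model with $Q$ classes and no external field. In this model the indicator vector of one class satisfies Assumption 1 [24].

Run the learner after a uniformly random permutation of the class names, and undo the permutation on its output. This leaves each $e_v$ unchanged. By symmetry, the indicator of class 1 has distances $2d(u,v)/Q$ and is predicted with errors $2e_v/Q$. The learner's information is at most $n\ln Q$. Theorem 2, with all targets multiplied by $2/Q$, bounds the greedy selection by $M(\lceil n\ln Q\rceil,2\epsilon/Q)$.

### B.2 Limitations of the Analysis

The errors are averaged over $\nu$, and the selection rules need information about $\nu$. Theorem 2 needs only pairwise distances and feasible target errors. The distance $d$ need not equal the feature distance of a particular GNN.

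The lower bounds involve a training set larger than the learner's own, and they cannot hold for the learner's own set in general. To see this, add the hidden bit as a node in the last example of Section 5. Many noisy copies predict it almost perfectly, although it is at distance $p$ from each of them.

We have not determined whether the logarithmic factors are necessary. We also do not know whether the dependence on $\epsilon$ in Theorem 3 can be made polynomial.
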